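# Optimal Approximation of a Degenerate Hyperbolic Equation by Layered Uniformly Hyperbolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the wave equation with matrix $\operatorname{diag}(1,x_2^\alpha)$, $0<\alpha<1$, on a rectangle can be approximated by uniformly hyperbolic equations. The competitors are Dirichlet problems on rectangles with layered matrices $\operatorname{diag}(1,a(x_2))$, $a\ge\epsilon$, which agree with the degenerate equation on the upper half of its domain. We measure the error of the normal derivative on the upper side, in a time $T>4/(2-\alpha)$, for $H^{s+1}\times H^s$ data supported in the upper half. For every $s>0$ the least possible error is $\epsilon^{s(2-\alpha)/\alpha+o(1)}$. This exponent is at least twice that of the shape design approximation, which removes a strip along the degenerate side. The upper bound comes from a laminate built with orthogonal polynomials. The lower bound comes from a harmonic measure argument and requires no regularity of $a$.

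## 1. Introduction

Boundary observability of degenerate wave equations is well understood in one space dimension; see [1, 7]. In higher dimensions the multiplier identities are delicate near the degenerate set. A common remedy is to prove them for uniformly hyperbolic equations and then take a limit. One may regularize the coefficient, as in [13], or delete a neighborhood of the degenerate set. The second procedure, called shape design, was used for parabolic equations in [8] and for hyperbolic equations in [14, 15, 16].

The work closest to ours is that of Yang and Zhou [16], who consider
$$
\begin{cases}
\partial_{tt}y-\operatorname{div}(A\nabla y)=0&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y^0,\ \partial_ty(0)=y^1&\text{in }\Omega.
\end{cases}\tag{1.1}
$$
Here $\Omega=(-1,1)\times(0,1)$, $A=\operatorname{diag}(1,w)$, $w=x_2^\alpha$ and $0<\alpha<1$. They replace $\Omega$ by $\Omega_\delta=(-1,1)\times(\delta,1)$, where the ellipticity constant is $\delta^\alpha$. For test function data they obtain convergence of the solutions and of their conormal derivatives on the nondegenerate sides, without a rate. To our knowledge, the best accuracy available at a given ellipticity constant has not been determined before.

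A related question has been studied for discrete media. The optimal grids of [2, 3, 4] reproduce a Dirichlet-to-Neumann map very accurately by a string of point masses [9]. Such strings have massless parts, so their ellipticity constant is zero. Networks and media made of layers with equal travel times are also classical [6, 10]. Our construction uses both ideas. The new points are the control of the ellipticity constant, for which we let the travel time change with depth, and the converse estimate.

Let $\mathcal M_\epsilon$ be the set of *media* $a\in L^\infty(x_*,1)$, with an arbitrary endpoint $x_*<\frac12$, such that
$$a\ge\epsilon,\qquad a=w\ \text{ on }(\tfrac12,1).$$
Let $y_a$ solve (1.1) on $(-1,1)\times(x_*,1)$ with $A=\operatorname{diag}(1,a(x_2))$. For $U=(y^0,y^1)\in C_0^\infty(\Omega_{1/2})^2$ put $\|U\|_s=\|y^0\|_{H^{s+1}(\mathbb R^2)}+\|y^1\|_{H^s(\mathbb R^2)}$. With $\Gamma_2^1=(-1,1)\times\{1\}$, define
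$$\mathcal E_s(a)=\sup_{\|U\|_s\le1}\|\partial_{x_2}y_a-\partial_{x_2}y\|_{L^2(\Gamma_2^1\times(0,T))}.$$
We write
$$\nu=\frac{1-\alpha}{2-\alpha},\qquad \gamma=1-2\nu=\frac{\alpha}{2-\alpha},\qquad L(x)=\frac{2x^{1-\alpha/2}}{2-\alpha},\qquad L=L(1).$$
For $s>0$ and $T>2L$ we prove that
$$\inf_{a\in\mathcal M_\epsilon}\mathcal E_s(a)=\epsilon^{s/\gamma+o(1)}\qquad(\epsilon\to0).\tag{1.2}$$
The shape design approximation with $\delta^\alpha=\epsilon$ has error at least $c\,\epsilon^{\min\{s,2\nu\}/(2\gamma)}$.

The exponent in (1.2) is not the one that scaling suggests. A wave of frequency $N$ turns back where $w\approx N^{-2\gamma}$, so one expects $a\ge\epsilon$ to allow only $N\lesssim\epsilon^{-1/(2\gamma)}$. However, a laminate can reflect high frequencies earlier and compensate by slowing them down. The true frequency limit is the square of the expected one, up to a factor $\epsilon^{o(1)}$.

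Our results concern the accuracy of layered media. We do not claim that the laminates are uniformly observable, and their domains need not lie in $\Omega$.

Section 2 reduces the error to a question about an ordinary differential equation. Section 3 estimates the error of truncation and constructs the laminates. Section 4 proves the lower bound. The main statements are Theorems 3.1, 3.9 and 4.4.

## 2. Preliminary

Constants in this section do not depend on the medium. Data may be complex.

### 2.1. The observation

We regard (1.1) as the case $a=w$, $x_*=0$, with the weighted energy space of [16]. Put $\mathcal DU=\partial_{x_2}(y_a-y)$ on $\Gamma_2^1\times(0,\infty)$. Conservation of energy and the usual multiplier $\zeta(x_2)\partial_{x_2}y$, with $\zeta$ supported in $x_2>\frac34$, give
$$\|\mathcal DU\|_{L^2(\Gamma_2^1\times(t,t+1))}\le C\|U\|_0\qquad(t\ge0).\tag{2.1}$$

### 2.2. Bessel solutions

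Write $x=x_2$, extend $a$ by $x^\alpha$ for $x>1$, and let $\operatorname{Re}p>0$. We study $(au')'=p^2u$. With $v=au'/p$ we have
$$\operatorname{Re}(\bar uv)'=\operatorname{Re}p\,\big(|u|^2+|v|^2/a\big).\tag{2.2}$$
For the solution vanishing at $x_*$, the quotient $v/u$ is called the *admittance*. It has positive real part by (2.2). Its value at $x=\frac12$ is denoted by $Y_a(p)$.

Let $\Phi,\Psi,f$ be the solutions on $[x_*,\infty)$ given for $x\ge\frac12$, with $z=pL(x)$, by
$$\Phi=\frac{x^{1-\alpha}}{1-\alpha}\frac{\Gamma(1+\nu)I_\nu(z)}{(z/2)^{\nu}},\qquad \Psi=\Gamma(1-\nu)(z/2)^\nu I_{-\nu}(z),\qquad f=\frac{2(z/2)^\nu K_\nu(z)}{\Gamma(\nu)}.$$
The functions $\Phi,\Psi$ are even and entire in $p$. Moreover,
$$f=\Psi-\varpi\Phi,\qquad \varpi=c_\alpha p^{2\nu}\ \ (c_\alpha>0),\qquad a(f\Phi'-f'\Phi)=1.$$
By (2.2) on $(x,\infty)$, $f$ has no zeros. For $p>0$ it is positive and decreasing in $x$. Define
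$$\sigma=-\varpi\frac{\Phi(x_*)}{f(x_*)},\qquad u_a=\Phi+\frac\sigma\varpi f,\qquad g=u_af,\qquad \tau=\frac{\varpi u_a}{f}=\frac{\varpi g}{f^2}.$$
Then $u_a(x_*)=0$, and $g(x,p)$ is the diagonal Green function of $-\partial_xa\partial_x+p^2$ on $(x_*,\infty)$.

**Lemma 2.1.** *Let $a\in\mathcal M_\epsilon$ and $x_*\le x\le1$. There is $C_0=C_0(\alpha)\ge1$ such that*
$$|\sigma(p)|+|\tau(x,p)|\le C_0e^{2L\operatorname{Re}p}.\tag{2.3}$$
*Furthermore,*
$$\frac{\operatorname{Re}p}{|p|}g(x,|p|)\le|g(x,p)|\le\frac{|p|}{\operatorname{Re}p}g(x,|p|)\le\frac1{2\sqrt\epsilon\operatorname{Re}p}.\tag{2.4}$$
*For $R\ge1$ we have $R^{-2}g(x,1)\le g(x,R)\le g(x,1)$. Also $g(1,1)\ge c$.*

*Proof.* At $x=1$ we have $\sigma=\varpi g/f^2-\varpi\Phi/f$ and $1/(pg)=Y_-+Y_+$. Here $Y_-$ is the admittance at $1$ and $Y_+=K_{1-\nu}(Lp)/K_\nu(Lp)$.

The real part of $Y_+$ is positive for $\operatorname{Re}p\ge0$, $p\ne0$, by (2.2) and, on the imaginary axis, by the Wronskian. Also $Y_+\to1$ at infinity and $Y_+\sim cp^{-\gamma}$ at zero. Hence $\operatorname{Re}Y_+\ge c|Y_+|$, and so $|pg|\le C/|Y_+|$. The asymptotics of $I_\nu$ and $K_\nu$ now give the bound for $\sigma$.

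This argument used only $\operatorname{Re}Y_-\ge0$. It therefore applies with $x$ in place of $x_*$, and bounds $\tau-\sigma=\varpi\Phi(x)/f(x)$.

The spectral theorem gives $g=\int_0^\infty(t+p^2)^{-1}dm_x(t)$ with $m_x\ge0$. This yields all comparisons between values of $g$. The two remaining bounds follow from
$$g(x,R)=\sup_{\varphi\in H_0^1(x_*,\infty)}\frac{|\varphi(x)|^2}{\int(a|\varphi'|^2+R^2|\varphi|^2)},\qquad |\varphi(x)|^2\le\|\varphi\|_{L^2}\|\varphi'\|_{L^2}.\qquad\square$$

### 2.3. Method of separation of variables

Expand in the basis $\sin\frac{n\pi(x_1+1)}2$ and take the Laplace transform in time, with variable $\lambda$. Denote the coefficients of $\mathcal DU$ by $\widehat{\mathcal D}_n(\lambda)$. Put $p^2=\lambda^2+n^2\pi^2/4$, so that $\operatorname{Re}p\ge\operatorname{Re}\lambda$. The coefficient $\hat y_a$ satisfies
$$-(a\hat y_a')'+p^2\hat y_a=F,\qquad F=\lambda y_n^0+y_n^1.$$
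Let $S$ be the homogeneous solution with $S(1)=0$ and $S'(1)=1$.

**Lemma 2.2.** *We have*
$$\widehat{\mathcal D}_n(\lambda)=\frac{\sigma}{\varpi\,\Phi(1)u_a(1)}\int_{1/2}^1FS\,dx.\tag{2.5}$$
*If $\operatorname{Re}\lambda=1$, then*
$$|\widehat{\mathcal D}_n(\lambda)|\le C|p|\,|Y_a(p)-Y_w(p)|\,\|U\|_0.\tag{2.6}$$

*Proof.* Green's formula gives $\hat y_a'(1)=-\int Fu_a/u_a(1)$, and similarly for $w$ with $\Phi$ in place of $u_a$. Comparing Cauchy data at $1$, we get
$$\frac{u_a}{u_a(1)}-\frac{\Phi}{\Phi(1)}=-\frac{\sigma S}{\varpi\Phi(1)u_a(1)}.$$
This proves (2.5).

The Wronskian of $\Phi$ and $\hat y_a-\hat y_w$ is constant on $[\frac12,1]$. Therefore
$$\Phi(1)\widehat{\mathcal D}_n=p\,\Phi(\tfrac12)\,\hat y_a(\tfrac12)\,(Y_a-Y_w).$$
For $\operatorname{Re}p\ge1$ we have $|\Phi(\frac12)|\le C|\Phi(1)|$. Conservation of energy gives $|\hat y_a(\frac12)|\le C\|U\|_0$. $\square$

**Lemma 2.3.** *If $\operatorname{Re}p$ exceeds a constant depending on $\alpha$, then*
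$$|\sigma(p)|\le C\,\mathcal E_s(a)\,|p|^se^{3L\operatorname{Re}p}+Ce^{-(T-2L)\operatorname{Re}p}.$$

*Proof.* Fix $\zeta\in C_0^\infty(\frac12,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac58,\frac78]$. Fix $\zeta_1\in C_0^\infty(-1,1)$ with first sine coefficient $1$. Take $n=1$, $y^0=0$ and $y^1=\zeta_1F$, where $F=\zeta\,\overline{pS}$.

The Liouville–Green approximation gives $\int\zeta|pS|^2\ge c$ and $\|F\|_{H^s}\le C|p|^se^{L\operatorname{Re}p}$. By (2.3),
$$|\varpi\Phi(1)u_a(1)|=|\tau\Phi f|(1)\le Ce^{2L\operatorname{Re}p}/|p|.$$
Split the Laplace integral at $T$ and use (2.1). Since $\operatorname{Re}\lambda\ge\operatorname{Re}p-1$,
$$|\widehat{\mathcal D}_1(\lambda)|\le C\mathcal E_s(a)\|F\|_{H^s}+Ce^{-T\operatorname{Re}p}\Big(\int\zeta|pS|^2\Big)^{1/2}.$$
Insert these estimates in (2.5). $\square$

## 3. Shape design

### 3.1. Truncation of the domain

**Theorem 3.1.** *Let $s>0$ and $T>2L$. Let $a=w$ on $(\delta,1)$ and $\epsilon=\delta^\alpha$. For small $\delta$,*
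$$\mathcal E_s(a)\ge c\,\epsilon^{\min\{s,2\nu\}/(2\gamma)}.$$

*Proof.* Put $r=L(\delta)\asymp\epsilon^{1/(2\gamma)}$. Here $\sigma=-cI_\nu(pr)/K_\nu(pr)$. For $p=\rho+i/r$ with $\rho$ fixed, $|\sigma|$ tends to a positive limit independent of $\rho$. Taking $\rho$ large in Lemma 2.3 gives $\mathcal E_s(a)\ge cr^s$.

Next take the fixed data $y^0=0$, $y^1=\zeta_1\zeta$. On $\operatorname{Re}\lambda=1$, with $n=1$, we have $|\sigma/\varpi|\le Cr^{2\nu}$. On this line $1/(\Phi(1)u_a(1))$ is polynomially bounded, uniformly in $\delta$, by Lemma 2.1, while $\int\zeta S$ decays rapidly. By (2.5) and Plancherel's theorem, the first sine coefficient of $e^{-t}\mathcal DU$ has $L^2$ norm $O(r^{2\nu})$. Hence, for real $\lambda\ge2$,
$$|\widehat{\mathcal D}_1(\lambda)|\le C\mathcal E_s(a)+Cr^{2\nu}e^{-T\lambda}.$$
On the other hand, as $\delta\to0$,
$$r^{-2\nu}|\widehat{\mathcal D}_1(\lambda)|\to c\,\Phi(1)^{-2}\Big|\int\zeta S\Big|\ge c'e^{-2L\lambda}.$$
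Fixing $\lambda$ large gives $\mathcal E_s(a)\ge cr^{2\nu}$. $\square$

### 3.2. Ladders and their spectrum

For the rest of this section, fix $0<\vartheta<\frac1{10}$ and integers $K\ge1$ and $I\ge(K+5)/\vartheta$. Let $N$ be large and put $\eta=N^{-\vartheta}$. Constants may depend on $\alpha,\vartheta,K,I$, but not on $N$.

A *ladder* is a sequence $e=(e_1,\dots,e_n)$ of positive numbers, with $n$ odd. Put $\mathcal Y_0=0$, $\mathcal Y_j=1/(e_j\zeta+\mathcal Y_{j-1})$ and $\mathcal Y_e=\mathcal Y_n$. We recall the classical correspondence with Jacobi matrices [9, 11]. We have
$$\mathcal Y_e(\zeta)=\sum_k\frac{t_k}{\zeta-i\omega_k},\qquad \sum_kt_k=\frac1{e_n},\qquad \frac1{t_0}=e_1+e_3+\dots+e_n.$$
There are $n$ distinct real *nodes* $\omega_k=-\omega_{-k}$, with *weights* $t_k=t_{-k}>0$. Every such sum comes from a unique ladder.

Put $b_j=(e_je_{j+1})^{-1/2}$, $b_0=0$, and define
$$\pi_0=\sqrt{e_1},\qquad \omega\pi_j=b_{j+1}\pi_{j+1}+b_j\pi_{j-1},\qquad P=\sqrt{e_n}\,(\omega\pi_{n-1}-b_{n-1}\pi_{n-2}).$$
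The nodes are the zeros of $P$. We have $|P'(0)|=1/t_0$, $\max|\omega_k|\asymp\max b_j$, and $\pi_j(0)^2=e_{j+1}$ for even $j$. By the Christoffel–Darboux formula, the $\pi_j$ are orthonormal for the *measure of the ladder*,
$$\mu=\sum_k\frac{\delta_{\omega_k}}{t_kP'(\omega_k)^2}.$$
Thus, for real polynomials $r$ of degree less than $n$,
$$\frac rP=\sum_k\frac{c_k}{\omega-\omega_k}\quad\Longrightarrow\quad\|r\|_\mu^2=\sum_k\frac{c_k^2}{t_k}.\tag{3.1}$$

The orthonormal polynomials of an even density on $\mathbb R$ define an infinite sequence $(e_j)$ in the same way. Put $\mathcal K_j=\sum_{l\le j}\pi_l(0)\pi_l$. For even $j$,
$$\omega\mathcal K_j=b_{j+1}\pi_j(0)\pi_{j+1},\qquad \omega\mathcal K_{j-1}=-b_j\pi_j(0)\pi_{j-1}.\tag{3.2}$$
The next lemma uses identities of Freud's type [5].

**Lemma 3.2.** *Let $j$ be even, and let $\mu$ be an even measure for which $\pi_{j+1}$ exists. Assume that $\omega^2/(MN)\le V\le M\omega^2/N$ on its support and*
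$$\int(\omega G'+2\nu G)\,d\mu=\int VG\,d\mu\qquad(\deg G\le2j).\tag{3.3}$$
*Then, up to factors $CM^C$, we have $e_{j+1}=\mathcal K_j(0)/(j+1)$ and $e_{j+2}=1/(N\mathcal K_j(0))$.*

*Proof.* The choice $G=\pi_j^2$ gives $b_{j+1}^2\le\|\omega\pi_j\|^2\le MN(2j+2\nu)$. The choice $G=\pi_j\pi_{j+1}/\omega$ gives $(j+2\nu)/b_{j+1}\le(M/N)\|\omega\pi_j\|$. So $b_{j+1}^2=N(j+1)$ up to factors $CM^C$.

The choice $G=\mathcal K_j^2$ gives $2\nu\mathcal K_j(0)=\int V\mathcal K_j^2d\mu$. By (3.2), $\|\omega\mathcal K_j\|^2=b_{j+1}^2e_{j+1}=1/e_{j+2}$. Both assertions follow. $\square$

Call $W=|\omega|^{2\nu-1}\exp(-Q(\omega))$ *of Gaussian type* if $Q$ is even and locally Lipschitz, $|Q(0)|\le C$, and $Q'(\omega)/\omega\asymp1/N$. Such a density satisfies (3.3) with $V=\omega Q'$. Since $\mathcal K_j(0)=\max_{\deg q\le j}q(0)^2/\|q\|_W^2$, comparison with two Laguerre weights gives
$$\mathcal K_j(0)\asymp N^{-\nu}\sum_{l\le j/2}\frac{\Gamma(l+\nu)}{l!}\asymp\Big(\frac{j+1}N\Big)^\nu.$$
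Hence every density of Gaussian type has
$$e_j\asymp e_j^*:=\begin{cases}j^{\nu-1}N^{-\nu},&j\text{ odd},\\ j^{-\nu}N^{\nu-1},&j\text{ even},\end{cases}\qquad b_j\asymp\sqrt{jN}.\tag{3.4}$$

**Lemma 3.3.** *Let the even measures $\mu,\tilde\mu$ correspond to $e,\tilde e$.*

*(i) Suppose that $\|q\|_{\tilde\mu}=(1+O(\eta_l))\|q\|_\mu$ whenever $\deg q\le l\le j$, and that $\sum_{l\le j}\eta_l=o(1)$. Then $\tilde e_{j+1}\asymp e_{j+1}$.*

*(ii) Suppose that $\tilde\mu=k\mu$ is supported in $|\omega|\le CN$, with $k\asymp1$ and $|k-1|\le C|\omega|/N$. Then $\tilde e_j\asymp e_j$ for all $j$.*

*Proof.* The least squared norm of a monic polynomial of degree $l$ is $1/(e_1^2\cdots e_l^2e_{l+1})$. So $\log e_{j+1}$ is a combination, with bounded coefficients, of the logarithms of these minima for $l\le j$. This proves (i). It also gives $\tilde b_j\asymp b_j$ in (ii).

To finish we use Korous's argument [11, Theorem 7.1.3]. For even $j$,
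$$\tilde\pi_j(0)=\pi_j(0)\int\tilde\pi_j\pi_j\,d\mu+\int\tilde\pi_j\mathcal K_{j-1}(1-k)\,d\mu.$$
By (3.2) and $b_j\le CN$, this is $O(|\pi_j(0)|)$. Now exchange the two measures. $\square$

The following lemma describes the effect of moving the nodes.

**Lemma 3.4.** *Let $e$ have length $n$ and nodes $O(\Lambda)$. Put $h=\eta/\Lambda$ and $X=\Lambda/\sqrt\eta$. Let $\varphi=\omega+O(h^2\omega^3)$ be odd and $\chi=1+O(h^2\omega^2)$ even, both holomorphic in $|\omega|\le c/h$ and real on the real axis. Let $\tilde e$ have nodes $\varphi(\omega_k)$ and weights $t_k/\chi(\omega_k)^2$, and put $D=P/(\tilde P\circ\varphi)$.*

*Then $|D(0)|=1$ and $D'/D=O(nh^2|\omega|)$ for $|\omega|\le X$. If $\deg q\le j<n$ and $\|q\|_{\tilde\mu}=1$, there is $r$ with $\deg r<n$ and $\|r\|_\mu=1$ such that, on $\mathbb R$,*
$$\big|\chi\varphi'D\,q(\varphi)\mathbf 1_{[-X,X]}-r\big|\le\eta_j\frac{|P|}{\Lambda\sqrt{e_n}}\min\Big\{1,\frac X{|\omega|}\Big\},\qquad \eta_j=(C\sqrt\eta)^{n-j}.\tag{3.5}$$

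*Proof.* The weight $t_0$ is unchanged, so $|D(0)|=1$. Up to a constant, $1/D$ is the product of the $n$ quotients $(\varphi(\omega)-\varphi(\omega_k))/(\omega-\omega_k)$. Thus $\log(D/D(0))$ is even and $O(n)$ in a disc of radius $c'/h$. Cauchy's estimate bounds $D'/D$.

By (3.1), $|q/\tilde P|\le C/(\Lambda\sqrt{e_n})$ for $|\omega|\ge C\Lambda$. This quotient vanishes to order at least $n-j$ at infinity. Put $R=\chi\varphi'\,(q/\tilde P)\circ\varphi$. Schwarz's lemma gives $|R|\le\eta_j/(\Lambda\sqrt{e_n})$ on the circles of radii $X/2$ and $2X$.

Let $r/P$ be the sum of the principal parts of $R$. Then $\|r\|_\mu=1$ by (3.1). Cauchy's formula on the larger circle bounds $R-r/P$ for $|\omega|\le X$. On the smaller circle it bounds $r/P$ for $|\omega|\ge X$. Multiplication by $P$ gives (3.5). $\square$

### 3.3. Layered cells

Let $\mathfrak a$ be a step function on $[0,1]$ with values in $[\frac12,2]$. A *cell* with profile $\mathfrak a$, step $h$ and impedance $Z$ is an interval parametrized by $\xi\in[0,1]$, with
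$$dx=hZ\,\mathfrak a(\xi)\,d\xi,\qquad a=Z^2\mathfrak a(\xi).$$
In a cell, $\mathbf u=(\sqrt Z\,u,\ v/\sqrt Z)$ satisfies
$$\partial_\xi\mathbf u=\theta\begin{pmatrix}0&1\\ \mathfrak a&0\end{pmatrix}\mathbf u,\qquad\theta=hp.\tag{3.6}$$
Let $\mathsf T_{\mathfrak a}(\theta)$ be the transfer matrix.

Our standard profile $\mathfrak a_0$ equals $\frac34,\frac32,\frac34$ on the three thirds of $[0,1]$. It is symmetric and has mean one. So both diagonal entries of $\mathsf T_{\mathfrak a_0}$ equal an even function $\mathsf c$. The upper right entry $\mathsf s_1$ and lower left entry $\mathsf s_2$ are odd and equal $\theta+O(\theta^3)$. For small arguments define
$$\mathsf s=\sqrt{\mathsf s_1\mathsf s_2}=\theta+O(\theta^3),\qquad \mathsf k=\mathsf c\sqrt{\mathsf s_2/\mathsf s_1},\qquad \varphi_h(\omega)=\frac{\mathsf s(ih\omega)}{ih}.$$

Given a ladder with $2h\max b_j\le1$, put
$$d_n=e_n,\qquad d_j=e_j-h^2/d_{j+1}.$$
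Downward induction gives $e_j/2\le d_j\le e_j$. The *chain* of $e$ with step $h$ consists of $n$ standard cells, numbered upward from a Dirichlet end. Their impedances are $Z_j=h/d_j$ for odd $j$ and $Z_j=d_j/h$ for even $j$. For odd $j$, the first $j$ cells form the chain of $(e_1,\dots,e_{j-1},d_j)$.

**Lemma 3.5.** *The admittance at the top of the chain is $\mathsf k(hp)\,\mathcal Y_e(\mathsf s(hp)/h)$ for $|p|\le c/h$. If the nodes are $\varphi_h(\hat\omega_k)=o(1/h)$, it equals*
$$\sum_k\frac{\hat t_k}{p-i\hat\omega_k}+O(h/e_n),\qquad \hat t_k=t_k\frac{\mathsf k(ih\hat\omega_k)}{\varphi_h'(\hat\omega_k)}.\tag{3.7}$$
*The remainder is odd, holomorphic in $|p|\le c/h$, and linear in the weights.*

*Proof.* Put $\hat v=v\sqrt{\mathsf s_1/\mathsf s_2}$ and $\zeta=\mathsf s/h$. At the top of cell $j$, let $X_j=\hat v/(\mathsf cu)$ for odd $j$ and $X_j=u/(\mathsf c\hat v)$ for even $j$, with $X_0=0$. Since $\mathsf c^2=1+\mathsf s^2$,
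$$\frac1{X_j}=d_j\zeta+\Big(\frac{h^2\zeta}{d_j}+\frac1{X_{j-1}}\Big)^{-1}.$$
By induction, $1/\mathcal Y_j=1/X_j+h^2\zeta/d_{j+1}$ for $j<n$, and $X_n=\mathcal Y_n$. Subtracting the principal part from each term gives (3.7). $\square$

We call $i\hat\omega_k$ and $\hat t_k$ the *poles and residues of the chain*. Chains with different steps will be joined by modifying a single cell. The jumps of $\mathfrak a_0$ are needed for this.

**Lemma 3.6.** *Let $\Delta$ be a real odd polynomial of degree less than $2K$ with sufficiently small coefficients. There is a profile $\mathfrak a$ such that, uniformly for $|\theta|\le1$,*
$$\mathsf T_{\mathfrak a}(\theta)=\mathsf T_{\mathfrak a_0}(\theta)\begin{pmatrix}1&0\\ \Delta(\theta)&1\end{pmatrix}+O(\theta^{2K}).$$

*Proof.* Use the coordinates $(u,\partial_\xi u)$ and put $z=\theta^2$. The transfer matrix is then a power series in $z$ whose constant term does not depend on $\mathfrak a$. Modulo $z^{K+1}$, the matrix $\mathsf T_{\mathfrak a_0}^{-1}\mathsf T_{\mathfrak a}$ lies in the Lie group of real jets with determinant one that equal the identity at $z=0$. The target has lower left entry $\theta\Delta(\theta)$ and also lies in this group.

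By the inverse function theorem, it suffices to show that the differential at $\mathfrak a_0$ is onto. On step functions it is
$$\dot{\mathfrak a}\mapsto z\int_0^1\dot{\mathfrak a}\begin{pmatrix}-u_1u_2&-u_2^2\\ u_1^2&u_1u_2\end{pmatrix}d\xi,$$
where $u_1,u_2$ are the fundamental solutions.

Suppose it is not onto. Then there are polynomials $P_{ij}$, not all zero, such that
$$R=\sum_{i\le j}P_{ij}(1/z)u_iu_j=\sum_lR_l(\xi)z^{-l}$$
has $R_0\equiv0$. On each third, $R_l'''=4\mathfrak a_0R_{l+1}'$. At a discontinuity, the jumps satisfy $[R_l'']=2[\mathfrak a_0]R_{l+1}$. Thus $R_l\equiv0$ forces the continuous function $R_{l+1}$ to be constant, and then zero.

Hence $R_l\equiv0$ for all $l\ge0$. But for $l=\max\deg P_{ij}$, the function $R_l$ is a nontrivial combination of $1,\xi,\xi^2$. This is a contradiction. $\square$

### 3.4. Spectral approximation

For $0\le i<I$, let $n_i$ be the largest odd integer not exceeding $N^{1-i/I}$. Put $\Lambda_i=\sqrt{n_iN}$ and $h_i=\eta/\Lambda_i$.

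**Lemma 3.7.** *There are ladders $e^{(i)}$ of length $n_i$, with nodes $O(\Lambda_i)$, whose chains $\mathcal C_i$ of step $h_i$ have the following properties.*

*(a) The admittance of $\mathcal C_0$ is $Y_w(p)+O(\eta^{2K})$ for $|p|\le\eta N$.*

*(b) $\mathcal C_{i+1}$ has the same poles and residues as the first $n_{i+1}$ cells of $\mathcal C_i$.*

*(c) We have $e_j^{(i)}\asymp e_j^*$ if $i\ge1$ or $j\le3n_1$. In the remaining case, $N^{-1/I}\le e_j^{(0)}/e_j^*\le N^{1/I}$.*

*Proof.* We also construct densities $W_i$ of Gaussian type such that, for $i\le I-2$,
$$\|q\|_{\mu^{(i)}}=(1+O(N^{-\infty}))\|q\|_{W_i}\qquad(\deg q\le3n_{i+1}).\tag{3.8}$$

*Step 1. Choice of the first ladder.* Let $\omega_{\pm k}=\pm j_{\nu,k}/L(\frac12)$, where $j_{\nu,k}$ are the positive zeros of $J_\nu$, and let $\omega_0=0$. The product formula for $J_\nu$ gives the symmetric sum
$$Y_w(p)=\sum_{k\in\mathbb Z}\frac{t_k}{p-i\omega_k},\qquad t_k=t_*\ (k\ne0),\qquad t_0=2\nu t_*,$$
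with a constant $t_*>0$. Write $n_0=2m+1$, $h=h_0$ and $\varphi=\varphi_h$. Let $N_1=c_1N$, with $c_1$ a small constant.

We give $\mathcal C_0$ the poles $i\omega_k$, $|k|\le m$, and the residues $t_k(1+\varrho_k)$, where
$$\varrho_k=\mathbf 1_{\{N_1\le|\omega_k|\le2N_1\}}\sum_{l=1}^K\beta_l(N_1/\omega_k)^{2l}.$$
By (3.7), its admittance minus $Y_w$ is the odd function
$$\sum_k\frac{t_*\varrho_k}{p-i\omega_k}-\sum_{|k|>m}\frac{t_*}{p-i\omega_k}+O(\eta).$$
We require its first $K$ odd Taylor coefficients in $p/N_1$ to vanish. This is a linear system for the $\beta_l$. Up to signs of rows and a constant factor, its matrix tends to the invertible Gram matrix $(\int_1^2x^{-2l-2l'}dx)$. Its right side is $O(c_1+\eta)$. For $c_1$ small there is a solution with $|\varrho_k|\le\frac12$. Schwarz's lemma in $|p|\le N_1/2$ gives (a).

*Step 2. Proof of (3.8) for $i=0$.* Let $P,\mu$ belong to the ladder with nodes $\omega_k$ and weights $t_k$, $|k|\le m$. Put
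$$\Pi=\prod_{k>m}(1-\omega^2/\omega_k^2),\qquad \mathcal J=P\Pi.$$
Up to sign, $\mathcal J$ is a fixed multiple of $\omega^{1-\nu}J_\nu(L(\frac12)\omega)$.

The function $\mathcal G(p)=p\,\Phi(\frac12)f(\frac12)$ is bounded in the right half-plane. It satisfies $\operatorname{Re}\mathcal G(i\omega)=\pi c_0|\omega|^{2\nu-1}\mathcal J^2$ with $c_0>0$. The Wronskian identity gives $\mathcal G\sim1/Y_w\sim(p-i\omega_k)/t_k$ at each $i\omega_k$, including $0$. Apply the Herglotz formula to a difference quotient of $\mathcal G$, and let the two points tend to $i\omega_k$ and $i\omega_l$. We obtain
$$c_0\int_{\mathbb R}\frac{|\omega|^{2\nu-1}\mathcal J^2\,d\omega}{(\omega-\omega_k)(\omega-\omega_l)}=\frac{\delta_{kl}}{t_k}.$$
By (3.1), $\|r\|_\mu=\|r\|_W$ for $\deg r<n_0$, where $W=c_0|\omega|^{2\nu-1}\Pi^2$.

Apply Lemma 3.4 with $\chi^2=\mathsf k(ih\omega)/\varphi'$. The resulting measure $\tilde\mu$ corresponds to $\varrho=0$. Since $P^2W$ is bounded, (3.5) gives, for $\deg q\le3n_1$,
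$$\|q\|_{\tilde\mu}^2=(1+O(N^{-\infty}))\int_{-X}^X(\chi\varphi'D\,q(\varphi))^2W\,d\omega.$$
Define $W_0\circ\varphi=\chi^2\varphi'D^2W$ for $|\omega|\le N_1$. There $-\Pi'/(\omega\Pi)\asymp1/N$ and $D'/(\omega D)=O(\eta^2/N)$. So $W_0$ extends to a density of Gaussian type.

It remains to discard the frequencies beyond $N_1$. Put $\omega_*=(\omega_m+\omega_{m+1})/2$. For $|\omega|\le\omega_*$ we have $0<\Pi\le\exp(-c\omega^2/N)$. Beyond $\omega_*$, $|P|$ increases and $|\mathcal J(\omega)|\le C|\omega\mathcal J(\omega_*)|$. Also $|D|\le\exp(C\eta N)$ on $[-X,X]$. Hence
$$|\Pi D|\le\exp(-cN)\qquad(N_1\le|\omega|\le X).$$
The atoms of $\tilde\mu$ have masses $(\chi\varphi'\Pi D/\mathcal J')^2(\omega_k)/t_k$. So the atoms of $\tilde\mu$ and $\mu^{(0)}$ in this range are exponentially small, and their other atoms coincide.

Finally, $|q(\omega)|\le(C+C|\omega|)^{3n_1+1}\|q\|_{W_0}$, because $W_0\ge c$ on $[1,2]$. Since $n_1\log N=o(N)$, all contributions beyond $N_1$, including the tail of $W_0$, are $O(N^{-\infty})\|q\|_{W_0}^2$. This proves (3.8). Lemma 3.3(i) and (3.4) give (c) for $i=0$, $j\le3n_1$.

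*Step 3. The other elements of the first ladder.* Consider the ladder with nodes $\varphi(\omega_k)$ and the original weights $t_k$. Its elements are comparable to those of $e^{(0)}$, by Lemma 3.3(ii). Its polynomial $\tilde P$ satisfies $\tilde P\circ\varphi=\mathcal J/(\Pi D)$.

For $\deg G\le2n_0-3$, the residues of $\omega G/\tilde P^2$ sum to zero. Because $t_0=2\nu t_*$, this is exactly (3.3), with $V(0)=0$ and $V=\omega\tilde P''/\tilde P'-\gamma$ at the other nodes. Bessel's equation gives $\omega\mathcal J''/\mathcal J'=\gamma$ at $\omega_k\ne0$. Therefore
$$V(\varphi(\omega_k))=(1+o(1))\sum_{l>m}\frac{4\omega_k^2}{\omega_l^2-\omega_k^2}+O\Big(\frac{\eta^2\omega_k^2}N\Big).$$
So Lemma 3.2 applies for even $j\le n_0-3$, with $M=C\log N$. For $j\ge n_1$, Step 2 gives $c(n_1/N)^\nu\le\mathcal K_j(0)\le1/t_0$. The last element is $1/\sum_{|k|\le m}t_k\asymp1/N$. This completes (c) for $i=0$.

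*Step 4. Induction.* Suppose that $e^{(i)}$ and $W_i$ have been constructed. Write $n=n_{i+1}$ and $\Lambda=\Lambda_{i+1}$. The first $n$ cells of $\mathcal C_i$ form the chain of
$$e=(e_1^{(i)},\dots,e_{n-1}^{(i)},d_n),\qquad d_n=e_n^{(i)}(1+O(\eta^2)).$$
Its nodes are $O(\Lambda)$ by (c). Define $e^{(i+1)}$ by (b). By (3.7), it is the ladder $\tilde e$ of Lemma 3.4, with $\varphi=\varphi_{h_{i+1}}\circ\varphi_{h_i}^{-1}$ and with $\chi^2$ the quotient of the two residue factors.

Let $q,r$ be as in that lemma. The ladders $e$ and $e^{(i)}$ have the same $\pi_0,\dots,\pi_{n-2}$, and their $\pi_{n-1}$ differ by a factor $1+O(\eta^2)$. The coefficient of $\pi_{n-1}$ in $r$ is $\sqrt{d_n}\lim_{\omega\to\infty}\omega r/P$, which is $O(\eta_j/\sqrt\eta)$ by (3.5). Using (3.8), we obtain
$$\|r\|_{W_i}=1+O(\eta_j)+O(N^{-\infty}),\qquad \|P\|_{W_i}\le C\Lambda\sqrt{d_n}.$$

Define $W_{i+1}\circ\varphi=\chi^2\varphi'D^2W_i$ on $[-X,X]$. Since $nh_{i+1}^2=\eta^2/N$, this extends to a density of Gaussian type. The recurrence and (3.4) give $\|\omega^nq\|_{W_{i+1}}\le(C\Lambda)^n\|q\|_{W_{i+1}}$. So the region $|\omega|>\varphi(X)$ contributes a fraction $O(N^{-\infty})$ of the norm.

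Now (3.5) yields
$$\|q\|_{\mu^{(i+1)}}=\big(1+O(\eta_j)+O(N^{-\infty})\big)\|q\|_{W_{i+1}}\qquad(\deg q\le j<n).$$
This contains (3.8) for $i+1$. As $\sum_{j<n}\eta_j=o(1)$, Lemma 3.3(i) gives (c). $\square$

### 3.5. Approximation

**Lemma 3.8.** *Let $0<\vartheta<\frac1{10}$ and $k_0\ge1$. For all large $N$ there is a medium $a$, piecewise constant below $\frac12$, such that $N^{-\gamma-3\vartheta}\le a\le N^{3\vartheta}$ and*
$$|Y_a(p)-Y_w(p)|\le N^{-k_0}\qquad(\operatorname{Re}p\ge1,\ |p|\le N^{1-\vartheta}).$$

*Proof.* Choose $K$ with $2K\vartheta\ge k_0+3$, and then $I\ge(K+5)/\vartheta$.

*Step 1. Assembly.* Let $a_0$ consist of $\mathcal C_0$ placed below $x=\frac12$. To obtain $a_{i+1}$ from $a_i$, replace the lowest $n=n_{i+1}$ cells by $\mathcal C_{i+1}$. Then modify cell $n+1$ of $\mathcal C_i$ as follows.

Let $Y_{\rm old}$ and $Y_{\rm new}$ be the admittances of the removed and inserted parts. Put
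$$\Delta(\theta)=Z_{n+1}^{-1}(Y_{\rm old}-Y_{\rm new})(\theta/h_i).$$
By (3.7) and Lemma 3.7(b), $\Delta$ is odd and holomorphic in $|\theta|\le ch_i/h_{i+1}$, with real Taylor coefficients. This radius is comparable to $N^{-1/(2I)}$. In that disc,
$$|\Delta|\le\frac{Ch_ih_{i+1}}{d_nd_{n+1}}\le C\eta^2.$$
Its Taylor coefficients of order below $2K$ are therefore $O(\eta^2N^{K/I})=o(1)$. Give cell $n+1$ the profile that Lemma 3.6 assigns to this Taylor polynomial.

Set $a=a_{I-1}$. If cell $j$ of $\mathcal C_i$ remains in $a$, then $cN^{-1/I}n_i\le j\le n_i$. By Lemma 3.7(c), its impedance is within a factor $N^{2/I}$ of
$$\eta\,(j/N)^{\gamma/2}\quad(j\text{ odd}),\qquad \eta^{-1}(j/N)^{\gamma/2}\quad(j\text{ even}).$$
This gives the bounds on $a$.

*Step 2. Comparison of consecutive media.* Fix $p$ in the stated range and write $Y_i=Y_{a_i}(p)$. Let $\mathbf u,\mathbf u^\sharp$ correspond to the Dirichlet solutions for $a_i,a_{i+1}$, normalized by $u(\frac12)=1$. Constancy of the Wronskian gives
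$$Y_{i+1}-Y_i=\det(\mathbf u,\mathbf u^\sharp)$$
at the top of the modified cell and in every cell above it.

In a cell with $|hp|\le1$, the values of $|\mathbf u|$ are mutually comparable by (3.6). That cell contributes at least $ch|\mathbf u|^2$ to the integral of (2.2). Hence, in such cells,
$$|\mathbf u|^2\le N^2|Y_i|,\qquad|\mathbf u^\sharp|^2\le N^2|Y_{i+1}|.\tag{3.9}$$

Let $C_1$ be a large constant. First suppose $|p|\le C_1\Lambda_{i+1}$. Both the Taylor remainder of $\Delta$ and the remainder in Lemma 3.6 are then $O(\eta^{2K})$. At the top of the modified cell, the two vectors are multiples of the images of $(1,Y_{\rm new}/Z_{n+1})$ under two bounded unimodular matrices that differ by $O(\eta^{2K})$. Thus
$$|Y_{i+1}-Y_i|\le CN^2\eta^{2K}|Y_iY_{i+1}|^{1/2}.\tag{3.10}$$

Now suppose $|p|>C_1\Lambda_{i+1}$. We show that the solutions have decayed before reaching the junction. Choose $l\le i$ with $C_1\Lambda_{l+1}<|p|\le C_1\Lambda_l$. The cells $n_{l+1}+2\le j\le2n_{l+1}$ of $\mathcal C_l$ are standard and common to both media. In them $|h_lp|\le C_1\eta$.

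Let $m_j$ be the maximum of $|\mathbf u|$ on cell $j$. For an odd interior index $j$, the values of $u$ at the two ends determine the solution in the cell, and $\sqrt{Z_j/Z_{j\pm1}}\le Ch_l\Lambda_{l+1}$. Since $|\mathsf s_1(h_lp)|\asymp|h_lp|$,
$$m_j\le\frac{C\Lambda_{l+1}}{|p|}\max\{m_{j-1},m_{j+1}\}\le\frac12\max\{m_{j-1},m_{j+1}\}.$$
For even $j$ the same holds, using $v$ in place of $u$. By iteration, at the middle of the block both $|\mathbf u|$ and $|\mathbf u^\sharp|$ are smaller than the bounds from (3.9) by a factor $2^{-n_{l+1}/3}$. So (3.10) holds again.

Finally, $|Y_w|\le C$ for $\operatorname{Re}p\ge1$. Lemma 3.7(a) and (3.10) give successively $|Y_i|\le C$ and $|Y_i-Y_w|\le CN^2\eta^{2K}\le N^{-k_0}$. $\square$

**Theorem 3.9.** *Let $s,T,\beta>0$. For every sufficiently small $\epsilon$ there is $a\in\mathcal M_\epsilon$, piecewise constant below $\frac12$, such that*
$$\epsilon\le a\le\epsilon^{-\beta},\qquad \mathcal E_s(a)\le\epsilon^{s/\gamma-\beta}.$$

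*Proof.* Apply Lemma 3.8 with $k_0=s+2$ and $N^{-\gamma-3\vartheta}=\epsilon$. Let $\|U\|_s\le1$, put $\Lambda=N^{1-2\vartheta}$, and fix an integer $l\ge s/(2\vartheta)$. We can write $U=U'+U''$ in $C_0^\infty(\Omega_{1/2})^2$, with
$$\|U''\|_0\le C\Lambda^{-s},\qquad\|U'\|_{2l}\le C\Lambda^{2l}.$$
To do so, use a partition of unity with one piece for each corner. Convolve each piece, at scale $1/\Lambda$, with a kernel of integral one that has enough vanishing moments and is supported in the inward quadrant.

By (2.1), $U''$ contributes $O(\Lambda^{-s})$ to the error. For $U'$ we use Plancherel's theorem on $\operatorname{Re}\lambda=1$. The observations vanish near $t=0$, by finite speed of propagation. Applying (2.1) to $\partial_t^{2l}$ and $\partial_{x_1}^{2l}$ of the solutions gives
$$\sum_n\int_{\operatorname{Re}\lambda=1}(|\lambda|^2+n^2)^{2l}|\widehat{\mathcal D}_n|^2\,|d\lambda|\le C\Lambda^{4l}.$$
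So the region $|\lambda|^2+n^2\pi^2/4>N^{2-2\vartheta}$ contributes $O(N^{-2l\vartheta})$ to the norm. By (2.6) and Lemma 3.8, its complement contributes $O(N^{2-k_0})$. Hence
$$\mathcal E_s(a)\le C\Lambda^{-s}=C\epsilon^{s(1-2\vartheta)/(\gamma+3\vartheta)}.$$
It remains to choose $\vartheta$ small. $\square$

## 4. Lower bound

We now show that no medium in $\mathcal M_\epsilon$ achieves a better exponent. We use the following form of the Carleman–Tsuji estimate [12, Theorem III.67].

Let $v\ge0$ be continuous and subharmonic near $|z|\le R$. Let $M(t)$ be its maximum on $|z|=t$, and $\theta(t)$ the angular measure of $\{v>0\}$ on that circle. If $r<R/4$ and $v$ vanishes somewhere on each circle of radius between $r$ and $R$, then
$$M(r)\le CM(R)\exp\Big(-\pi\int_{2r}^{R/2}\frac{dt}{t\theta(t)}\Big).$$
Its use below is modeled on the Denjoy–Carleman–Ahlfors theorem.

**Lemma 4.1.** *Let $v_1,v_2\ge0$ be even, continuous and subharmonic near $|p|\le R$, with circular maxima $M_1,M_2$. Let $r<R$.*

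*(i) If $v_1$ vanishes somewhere on each circle of radius between $r$ and $R$, then $M_1(r)\le C(r/R)M_1(R)$.*

*(ii) If $v_1v_2=0$, then $M_1(r)M_2(r)\le C(r/R)^4M_1(R)M_2(R)$.*

*Proof.* Regard the functions as functions of $z=p^2$. For (i), use $\theta\le2\pi$. In (ii) we may assume that both maxima at $r$ are positive. Both positivity sets then meet every larger circle, and $1/\theta_1+1/\theta_2\ge2/\pi$. $\square$

Let $T>2L$ and let $N$ be large. Put $\ell=\log N$ and $\rho=2\log\ell/(T-2L)$. In the next two lemmas we assume that $a\in\mathcal M_\epsilon$ and
$$|\sigma|\le C\ell^{-2}\quad\text{on }\ \mathcal R=\{\rho\le\operatorname{Re}p\le\rho+1,\ |\operatorname{Im}p|\le N\}.\tag{4.1}$$
Constants are independent of $a,\epsilon,N$. Let $\chi$ be the function of $\operatorname{Re}p$ that is $0$ up to $\rho$, is $1$ from $\rho+1$ on, and is affine in between.

If $\sigma$ vanished, $f(1+\tau)=\Psi$ would be even and entire. We first construct a substitute for this function.

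**Lemma 4.2.** *There are functions $B_1,B_2$ on $\operatorname{Re}p>0$, with $|B_i-1|\le\frac1{10}$, such that for each $x$*
$$\mathcal F=f\big(B_1+B_2(\tau-(1-\chi)\sigma)\big)$$
*extends to an even holomorphic function in $|\operatorname{Im}p|<N$.*

*Proof.* Define
$$\mathcal TH(p)=\frac1\pi\iint_{\mathcal R}\frac{2p^2H(\zeta)}{\zeta(p^2-\zeta^2)}\,dA(\zeta).$$
This function is even and holomorphic outside $\pm\mathcal R$. In the right half-plane, $\bar\partial\mathcal TH=H\mathbf 1_{\mathcal R}$. The modulus of the kernel, multiplied by $1+|\zeta/p|^{2\nu}$, is at most
$$C\big(|\zeta|^{-1}+|p-\zeta|^{-1}+|p+\zeta|^{-1}\big).$$
So $\mathcal T$ and $\varpi^{-1}\mathcal T\varpi$ have norms $O(\ell)$ on bounded functions. By (4.1), the system
$$H=B_2\,\sigma\,\bar\partial\chi,\qquad B_1=1-\mathcal TH,\qquad B_2=B_1+\varpi^{-1}\mathcal T(\varpi H)$$
is solved by contraction, with $B_i=1+O(1/\ell)$.

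We have $\mathcal F=B_1f+B_2(\varpi\Phi+\chi\sigma f)$. Since $\bar\partial B_2=0$ and $\bar\partial B_1=-H\mathbf 1_{\mathcal R}$, this is holomorphic in the right half of the strip. For $0<\operatorname{Re}p<\rho$ it equals $B_1\Psi+\mathcal T(\varpi H)\Phi$. That function is even and holomorphic in $|\operatorname{Re}p|<\rho$. $\square$

**Lemma 4.3.** *Under (4.1), we have $\epsilon\le N^{-\gamma}\ell^C$.*

*Proof.* Put $\Theta=C_0e^{2L(\rho+1)}\le\ell^C$, $R_1=\sqrt N$ and $R_0=R_1/\ell$.

*Step 1. Choice of a depth.* The maximum of $|\tau(x,p)|$ over $|p|\le R_0$, $\operatorname{Re}p\ge\rho+1$ is continuous in $x$. It vanishes at $x_*$. At $x=1$ it is at least $cR_0^{-C}e^{2LR_0}$, by Lemma 2.1. Fix $x$ at which this maximum equals $2\Theta$, and let it be attained at $p_0$. Write $G=g(x,1)$.

By (2.3), $v_1=\log^+(|\tau|/\Theta)$ vanishes for $\operatorname{Re}p\le\rho+1$. Its even extension is subharmonic in $\mathbb C$, and
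$$M_1(R_0)=\log2,\qquad M_1(R)\le2LR.$$
Everywhere in the half-plane, $|\mathcal F|\le C|f|(\Theta+|\tau|)$. Since $f^2=\varpi g/\tau$, Lemma 2.1 gives
$$|\mathcal F|^2\le C\Theta|\varpi g|\le N^3G\qquad\text{if }\Theta\le|\tau|\le2\Theta,\ |p|<N.\tag{4.2}$$

*Step 2. A growth estimate.* The function $\mathsf h=\log C_0+2L\operatorname{Re}p-\log|\tau|$ is nonnegative and harmonic in the right half-plane, and $\mathsf h(p_0)\le2L\operatorname{Re}p_0$. Its Poisson representation gives $\mathsf h(R)/R\le2\mathsf h(p_0)/\operatorname{Re}p_0$ for $R\ge|p_0|$. Thus $\tau(x,N/2)\ge e^{-CN}$, and $f(x,N/2)^2\le Ge^{CN}$.

Solving downward from $1$, we can write $f(x,p)=f(1,p)k_1(p)-f'(1,p)k_2(p)$. Here $k_1,k_2$ are power series in $p^2$ with nonnegative coefficients. Both $f(1,N/2)$ and $-f'(1,N/2)$ exceed $e^{-CN}$. Hence
$$|f(x,p)|^2\le Ge^{CN}\qquad(|p|\le N/2,\ \operatorname{Re}p>0).\tag{4.3}$$

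*Step 3. Two disjoint regions of growth.* Let $v_2=\log^+(|\mathcal F|^2/(N^3G))$ where $v_1=0$, and $v_2=0$ elsewhere. By (4.2), $v_2$ is continuous and subharmonic in $|p|<N$. By (4.3), $M_2(N/2)\le CN$. Lemma 4.1(ii) gives
$$(\log2)\,M_2(R_1)\le C(R_1/N)^4N^2=C.$$
This is the step that selects the radius $\sqrt N$. Together with (4.2), it yields
$$|\mathcal F|^2\le CN^3G\qquad\text{if }|p|\le R_1,\ v_1\le\log2.\tag{4.4}$$

Let $|p|\le R_1$ and $\operatorname{Re}p\ge\rho+1$. If $|\tau|\le\frac14$, then $|f|\le2|\mathcal F|$. Also $|g|\ge|p|^{-3}G$ by Lemma 2.1. Therefore $|\tau|\ge N^{-C}$ at all these points.

*Step 4. Location of the level set.* Consider the half-disc $|p-\rho-1|<R_1/2$, $\operatorname{Re}p>\rho+1$. By Step 3, $\log|\tau|+C\ell$ is nonnegative and harmonic there. Its value at $R_0$ is $O(\ell)$. It majorizes $v_1$ on the arc, and $v_1=0$ on the diameter.

By reflection, the Poisson kernel on the arc, seen from a point $p$ with $|p|\le R_1/4$, is at most $C\operatorname{Re}p/R_0$ times the kernel seen from $R_0$. Consequently
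$$v_1(p)\le C\ell\,|\operatorname{Re}p|/R_0\qquad(|p|\le R_1/4).$$
So the points of this disc at which $v_1=\log2$ satisfy $|\operatorname{Re}p|\ge R_0/(C\ell)$. At these points, (4.2) and (2.4) give
$$|\mathcal F|^2\le\frac{C\Theta R_1^{2\nu}\ell}{\sqrt\epsilon\,R_0}\le\Xi:=\ell^{C}\Big(\frac{N^{-\gamma}}\epsilon\Big)^{1/2}.$$

*Step 5. Conclusion.* Let $v_3=\log^+(|\mathcal F|^2/\Xi)$ where $v_1\le\log2$, and $v_3=0$ elsewhere. By Step 4 it is continuous and subharmonic in $|p|<R_1/4$. It is at most $C\ell$, by (4.4) and $G\le1/(2\sqrt\epsilon)$. It vanishes somewhere on each circle of radius $t\ge R_0$ in this disc, because $M_1(t)\ge\log2$. Lemma 4.1(i) gives
$$v_3\le C\ell R_0/R_1=C\qquad(|p|\le R_0).$$
At the real point $p=\rho+1$ we have $v_1=0$, $\chi=1$ and $\tau>0$. Thus
$$|\mathcal F|\ge\tfrac9{10}f(x,p)\ge\tfrac9{10}f(1,p)\ge\ell^{-C}.$$
It follows that $\Xi\ge\ell^{-C}$, which is the assertion. $\square$

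**Theorem 4.4.** *Let $0<\alpha<1$, $s>0$ and $T>4/(2-\alpha)$. There are $C,\epsilon_0>0$, depending only on $\alpha,s,T$, such that*
$$\mathcal E_s(a)\ge\epsilon^{s(2-\alpha)/\alpha}\,|\log\epsilon|^{-C}\qquad\text{for all }0<\epsilon<\epsilon_0,\ a\in\mathcal M_\epsilon.$$
*Consequently,*
$$\lim_{\epsilon\to0}\frac{\log\inf_{a\in\mathcal M_\epsilon}\mathcal E_s(a)}{\log\epsilon}=\frac{s(2-\alpha)}{\alpha}.$$

*Proof.* Take $N=\epsilon^{-1/\gamma}|\log\epsilon|^{C_2}$. Suppose that $\mathcal E_s(a)\le N^{-s}e^{-(T+L)\rho}$. Lemma 2.3 then gives (4.1), and Lemma 4.3 gives $\epsilon\le N^{-\gamma}\ell^C$. This is false when $C_2$ is large and $\epsilon$ is small.

Hence $\mathcal E_s(a)>N^{-s}e^{-(T+L)\rho}$. Since $e^{\rho}$ is a fixed power of $\log N$, this is the stated lower bound. The limit follows from it and Theorem 3.9. $\square$
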